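\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{ax}{Property}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{A Note On The Exact Order Of $k$-Means Probabilistic Poverty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
It is shown that, however $k$ clusters of a fixed size $m\ge2$ are placed on
the line, $k$-means with random initialization returns them with probability
$O(1/k)$. This order is exact, since probability $1/k$ can be reached for every
partition into $k$ clusters. Probability $1$ can be reached whenever $k\le3$,
and also for equal clusters of size at least $5k^2$.
\end{abstract}

\section{Introduction}

Richness, in the sense of Kleinberg \cite{Kl}, asks that a clustering algorithm
can be made to output any prescribed partition by a suitable choice of
distances. Ackerman, Ben-David and Loker \cite{ABL} adapted it to randomized
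algorithms as \emph{probabilistic $k$-richness}.

\begin{ax}\label{ax:rich}
Whenever $\Gamma$ partitions a finite set $\mathbf X$ into $k$ clusters, the
distances on $\mathbf X$ can be chosen so as to bring the probability of the
output $\Gamma$ arbitrarily close to $1$.
\end{ax}

They attributed this property to $k$-means with uniformly random seeds, called
\emph{$k$-means-random}. K{\l}opotek \cite{K} showed that on the line it fails
for $k\ge4$: for every placement of $k$ two-element clusters, some seeding does
not lead to them. Apart from ties, this bounds the probability of success by
$1-\binom{2k}{k}^{-1}$. A weak form of richness was proved for
$k$-means-random in \cite{KK1}. The lower estimate in \cite{KK2} uses the event
that each cluster receives a seed, which for equal clusters of at least two
objects is exponentially unlikely in $k$. Particular data sets with an
exponentially small probability of success are given in \cite{Aw,Ho}, but they
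do not limit what the best choice of distances can do. These results leave the
best probability anywhere between $e^{-\Theta(k)}$ and $1-e^{-\Theta(k)}$. We
show that on the line it is $\Theta(1/k)$.

A \emph{placement} assigns distinct real numbers to the $n$ objects of
$\mathbf X$, and $\mu(Q)$ denotes the mean of a set $Q$. The algorithm takes a
uniformly random $k$-subset of objects, the seeds, as centers
$c_1<\dots<c_k$. It assigns each object to the nearest center, which splits
$\mathbf X$ into \emph{cells}, and moves each center to the mean of its cell.
This is repeated until no center moves. The centers keep their order, and the
run is finite because every move lowers the sum of squared distances.

Two conventions complete the description. The center of an empty cell stays in
place. (All results hold also if it is discarded, because our constructions
never produce an empty cell.) An object midway between two centers goes to its
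own favored side, fixed before the run, arbitrarily or by a coin independent of
the seeds. This rule matters only if an object lies exactly midway between the
means of two neighbouring clusters of $\Gamma$. For all other placements the
proofs work with any treatment of ties. We say that an object \emph{prefers}
$c$ to $c'$ if it would choose $c$ out of these two centers.

Let $\rho(\Gamma)$ be the supremum, over all placements, of the probability
that $k$-means-random returns $\Gamma$.

\begin{theorem}\label{th:main}
There is an absolute constant $\alpha$ such that
\[
 \frac1k\;\le\;\rho(\Gamma)\;\le\;\frac{m^{\alpha}}{k}
\]
whenever $\Gamma$ consists of $k$ clusters of the same size $m\ge2$. The lower
bound holds for every partition into $k$ clusters. In particular, the infimum
of $\rho(\Gamma)$ over all partitions into $k$ clusters is $\Theta(1/k)$.
\end{theorem}
\begin{proof}
The upper bound is the combination of Lemmas \ref{le:geo} and \ref{le:walk}
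below. They assume that $k$ is at least a certain polynomial in $m$; for
smaller $k$ the bound is trivial once $\alpha$ is large. The lower bound is
Lemma \ref{le:lower}.
\end{proof}

So for the partition studied in \cite{K} the probability of failure tends to
$1$, uniformly over all placements, and $\Omega(k)$ restarts are needed to see
this partition with constant probability. The next theorem shows that the
condition $k\ge4$ of \cite{K} cannot be weakened, and that a power of $m$ is
necessary in Theorem \ref{th:main}.

\begin{theorem}\label{th:sure}
If $k\le3$, or if all $k$ clusters have the same size $m\ge5k^2$, then
$\rho(\Gamma)=1$. In particular, $k$-means-random has Property \ref{ax:rich}
for $k\le3$.
\end{theorem}
\begin{proof}
Apply Lemmas \ref{le:three} and \ref{le:large}.
\end{proof}

The lower bounds carry over to every Euclidean space. The upper bound, like the
argument of \cite{K}, concerns the line. We do not decide whether more
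dimensions can help.

To state the lemmas, fix $m\ge2$ and put
\[
 M=3m,\qquad \ell=M+1+16M^4(M+1),\qquad \gamma=\frac1{2\ell},\qquad
 H=2\ell m+3 .
\]
If $\Gamma$ can be returned at all, its clusters consist of consecutive
objects. Number them $C_1,\dots,C_k$ from the left and record the shortage of
seeds by
\[
 V_t=t-\#\{\text{seeds in }C_1\cup\dots\cup C_t\},\qquad 0\le t\le k .
\]
Thus $V_0=V_k=0$. Suppose each cluster carries a label R or L. For $s\le t$ let
$R(s,t)$ be $\gamma$ times the number of labels R among $C_{s+1},\dots,C_t$,
and define $L(s,t)$ likewise, so that $R(s,t)+L(s,t)=\gamma(t-s)$. Call
$s\in\{0,\dots,k\}$
\begin{align*}
 &\text{a \emph{left witness} of $t$}  &&\text{if } s\le t \text{ and } V_s+R(s,t)<H,\\
 &\text{a \emph{right witness} of $t$} &&\text{if } s\ge t \text{ and } V_s-L(t,s)>-H .
\end{align*}
A seeding is \emph{admissible} if every $t$ has witnesses of both kinds. By
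\emph{reflection} we mean reversing the line and exchanging the labels. It
replaces $V_t$ by $-V_{k-t}$, exchanges the two kinds of witnesses and
preserves the distribution of $V$.

\begin{lemma}\label{le:geo}
Let $\Gamma$ have $k\ge\ell$ clusters of size $m$. Fix a placement and favored
sides for which some seeding leads to $\Gamma$. Then the clusters can be
labelled so that every seeding leading to $\Gamma$ is admissible.
\end{lemma}
\begin{proof}
This is done in Section \ref{sec:geo}.
\end{proof}

\begin{lemma}\label{le:walk}
For every labelling of $k\ge\ell$ clusters of size $m$, a random seeding is
admissible with probability at most $m^\alpha/k$, where $\alpha$ is absolute.
\end{lemma}
\begin{proof}
This is done in Section \ref{sec:walk}.
\end{proof}

\begin{lemma}\label{le:lower}
Every partition into $k$ clusters has a placement under which it is returned
with probability at least $1/k$.
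\end{lemma}
\begin{proof}
This is done in Section \ref{sec:lower}.
\end{proof}

\begin{lemma}\label{le:three}
Every partition into $k\le3$ clusters has a placement under which every seeding
leads to it.
\end{lemma}
\begin{proof}
This is done in Section \ref{sec:three}.
\end{proof}

\begin{lemma}\label{le:large}
The same is true of every partition into $k$ clusters of size $m\ge5k^2$.
\end{lemma}
\begin{proof}
This is done in Section \ref{sec:large}.
\end{proof}

Several tools are borrowed. The monotonicity of the one-dimensional iteration
is classical, and \cite{K} already confines the centers of special seedings to
one side of given positions. The effect of moving one object on the sum of
squares is the basis of Hartigan's method, see \cite{TV}. Lemma \ref{le:lower}
uses the parking condition of \cite{KW} and the cycle lemma \cite{DM}.

\section{Proof of Lemma \ref{le:geo}}\label{sec:geo}

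We build barriers that the centers cannot cross. A \emph{chain} is a sequence
$Q_1,Q_2,\dots$ of adjacent non-empty groups of consecutive objects, listed
from the left, in which the last object of $Q_j$ prefers $\mu(Q_j)$ to
$\mu(Q_{j+1})$ whenever $Q_{j+1}$ exists. Since $\Gamma$ can be returned,
$C_1,\dots,C_k$ is a chain.

Two monotonicity facts will be used throughout. An object that prefers the left
one of two centers still does so when their midpoint increases. The mean of a
group of consecutive objects does not decrease when its ends move to the right.

\subsection{Chains as barriers}\label{sec:barrier}

Let a chain cover all objects, and let one of its groups begin with object
number $mp+1$, where $p<k$. Let $G(y)$ be the number of its groups contained in
the first $y$ objects, and $N(y)$ the number of seeds among these objects. We
claim that $\Gamma$ is not returned if
\begin{equation}\label{eq:barrier}
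 N(y)\le G(y)-G(mp)+p-1\qquad\text{for all } 0\le y\le mk .
\end{equation}

Put $e=p-1-G(mp)$. Taking $y=0$ gives $e\ge0$, and taking $y=mk$ shows that
there are at least $k-e$ groups. Taking for $y$ the index of the $(e+j)$-th
seed gives $G(y)\ge j$. So initially
\begin{equation}\label{eq:inv}
 c_{e+j}\ge\mu(Q_j)\qquad(1\le j\le k-e).
\end{equation}
Whenever \eqref{eq:inv} holds, the first $e+j$ cells together contain
$Q_1\cup\dots\cup Q_j$. This is trivial for $j=0$ and $j=k-e$. For the other
$j$, the last object of $Q_j$ prefers $c_{e+j}$ to $c_{e+j+1}$ by monotonicity.
Hence cell $e+j$, if non-empty, neither begins nor ends earlier than $Q_j$, and
its mean is at least $\mu(Q_j)$. If it is empty, its center stays. So
\eqref{eq:inv} holds during the whole run. With $j=G(mp)+1$ it gives
$c_p>\mu(C_p)$, which proves the claim.

\subsection{A chain in front of a largest gap}\label{sec:gap}

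Let $y_1<\dots<y_{\ell+1}$ be consecutive objects whose last gap is a largest
one. We claim that some chain covering a final segment of them begins with a
group of more than $M$ objects and ends with $\{y_{\ell+1}\}$.

Scale so that $y_{\ell+1}-y_\ell=1$. Give the cut between $y_i$ and $y_{i+1}$
the price
\[
 \lambda_i=\theta^{\,\ell-1-i}\quad(1\le i<\ell),\qquad
 \theta=1+\frac1{4M(M+1)} .
\]
Divide $y_1,\dots,y_\ell$ into any number of groups of consecutive objects so
as to minimize $\sum_Q\sum_{y\in Q}(y-\mu(Q))^2$ plus the total price of the
cuts.

If the last group $Q$ has $s\ge2$ objects, then cutting off $y_\ell$ would save
$\frac s{s-1}(y_\ell-\mu(Q))^2$ at the price $1$. So $y_\ell-\mu(Q)<1$, which
is also true for $s=1$. Thus $y_\ell$ strictly prefers $\mu(Q)$ to
$y_{\ell+1}$.

Next let cut $i$ separate groups $Q,Q'$ of sizes $s$ and $s'\le M$, and put
$D=\mu(Q')-\mu(Q)$. Removing the cut would raise the sum of squares by
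$\frac{ss'}{s+s'}D^2$, so
\begin{equation}\label{eq:price}
 \lambda_i\le MD^2 .
\end{equation}
Suppose that $y_i$ is at least as close to $\mu(Q')$ as to $\mu(Q)$. Then
$s\ge2$ and $y_i-\mu(Q)\ge D/2$. Moving $y_i$ to $Q'$ lowers the sum of squares
by
\[
 \frac s{s-1}(y_i-\mu(Q))^2-\frac{s'}{s'+1}(y_i-\mu(Q'))^2
 >\frac{D^2}{4(M+1)}\ge(\theta-1)\lambda_i .
\]
The price rises only by $\lambda_{i-1}-\lambda_i=(\theta-1)\lambda_i$, against
minimality. So $y_i$ strictly prefers $\mu(Q)$ to $\mu(Q')$.

Finally, some group has more than $M$ objects. Otherwise the first cut would
have $i\le M$ and $D\le2M$, and \eqref{eq:price} would contradict Bernoulli's
inequality $\theta^{\ell-1-M}\ge1+4M^3$. The last group with more than $M$
objects, the groups after it and $\{y_{\ell+1}\}$ form the required chain.

\subsection{The labels}

Split $C_1,\dots,C_k$ into \emph{blocks} of between $\ell$ and $2\ell$
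consecutive clusters. Each block has at least $2\ell$ objects. Choose a largest
gap inside it. If at least $\ell$ objects of the block lie left of this gap,
label all its clusters R. Otherwise at least $\ell$ lie on the right, and the
label is L.

Call a chain \emph{fitting} if it covers a union of consecutive clusters, its
first group has mean at least that of the first of these clusters, and its last
group has mean at least that of the last one. A single cluster is a fitting
chain. Since $\Gamma$ is a chain, monotonicity shows that adjacent fitting
chains join into a fitting chain.

We cover each R-block by two fitting chains: a \emph{closing} one, which ends
with a singleton, and a \emph{saving} one, which has fewer groups than the
block has clusters. Schematically, for $m=2$:

\begin{verbatim}
   clusters  [o  o][o  o][o  o][o  o][o  o][o  o][o  o]
   closing   [o  o][o  o  o  o  o][o  o][o][o][o][o][o]
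   saving    [o  o][o  o  o  o  o][o  o][o][o  o][o  o]
\end{verbatim}

Take the chain of Section \ref{sec:gap} at the chosen gap and continue it by
singletons to the end of the block. Remove fewer than $m$ objects from the left
of its first group, so that it begins where a cluster begins. This does not
lower the mean of that group. We get a fitting chain $Q_1,\dots,Q_r$ with
$|Q_1|>2m$. Preceded by the remaining clusters of the block, it is the closing
chain.

Put $q_j=|Q_1|+\dots+|Q_j|$. If $q_r>(r+1)m$, the closing chain is also saving.
Otherwise let $j$ be the first index with $q_j\le(j+1)m$. Then $j\ge2$ and
$jm<q_{j-1}<q_j\le(j+1)m$, so $Q_j$ lies inside one cluster. Extend $Q_j$ to
the right end of that cluster. Now $Q_1,\dots,Q_j$ is a fitting chain covering
$j+1$ clusters. Completed on both sides by the remaining clusters of the block,
it is the saving chain.

\subsection{Existence of witnesses}

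Suppose that $t$ has no left witness. Taking $s=0$ gives $R(0,t)\ge H$. Each
block contributes at most $1$ to $R$, so some R-block lies within
$C_1,\dots,C_t$. Let the last such block begin with $C_{p+1}$. Then
$R(p,t)\le2$, and therefore
\begin{equation}\label{eq:high}
 V_s+R(s,p)\ge2\ell m+1\qquad(0\le s\le p).
\end{equation}
Cover the earlier R-blocks by their saving chains, the earlier L-blocks by
their clusters, this block by its closing chain, and all later objects by
singletons. The result is a chain, for which we check \eqref{eq:barrier}.

For $y<mp$, let the block containing object $y+1$ begin with $C_{s+1}$. By
\eqref{eq:high},
\[
 N(y)\le s-V_s+2\ell m\le s+R(s,p)-1 .
\]
Each R-block saves a group, so $G(mp)-G(y)\le p-s-R(s,p)$. Adding the two
inequalities gives \eqref{eq:barrier}. For $y\ge mp$,
\[
 N(y)\le p-V_p+y-mp\le p-1+(y-mp-2\ell m)\le p-1+G(y)-G(mp).
\]
Hence $\Gamma$ is not returned. By reflection, the same follows if some $t$ has
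no right witness. \qed

\section{Proof of Lemma \ref{le:walk}}\label{sec:walk}

We show that admissibility prescribes the sign of $V_t$ up to a small error,
and then estimate the probability of following prescribed signs. The letter
$\kappa$ denotes positive numbers, varying from place to place, that are
bounded by an absolute power of $m$.

Let $Z_0$ be the least power of two with $Z_0^{1/8}\ge8H/\gamma$. For a power
of two $Z\ge Z_0$ put $W=W_Z=\lceil Z^{1/8}\rceil$, so that $H\le\gamma W/8$
and $W\le Z$. Write $u(t)=\min(t,k-t)$ and consider the conditions
\begin{itemize}
\item[(a$_Z$)] $|V_t-V_s|\le\frac\gamma4\max(W,|t-s|)$ for all $t$ and all $s$
with $u(s)\le2Z$;
\item[(b$_Z$)] $|V_t|\ge H$ for all $t$ with $u(t)>Z$.
\end{itemize}
Both hold when $Z$ is large enough. The least $Z$ for which both hold is the
\emph{scale} of the seeding.

\subsection{Admissibility prescribes signs}

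Take an admissible seeding of scale $Z$, and call $t$ \emph{outer} if
$u(t)\le2Z$. The steps of $V$ have absolute value at most $m<2H$, so by (b$_Z$)
the sign of $V$ is constant on $\{u>Z\}$.

\emph{If $t$ is not its own left (right) witness, then all its left (right)
witnesses are outer.} By reflection we may assume that $V\ge H$ on $\{u>Z\}$.
Then every left witness has $u\le Z$. If $t$ is not its own right witness, then
$V_t\le-H$, so $u(t)\le Z$. Suppose it has a right witness $s$ with $u(s)>2Z$,
and let $r$ be a left witness of $s$. Then $t,r\le Z$, and by (a$_Z$)
\[
 \gamma(s-Z)\le L(t,s)+R(r,s)<V_s-V_r+2H\le\gamma s/2 .
\]
This contradicts $s>2Z$.

Call an outer $t\ge W$ an \emph{R-point} if $R(t-W,t)\ge\gamma W/2$. We claim
that \emph{$V_t<\gamma W$ at every R-point.} Otherwise take an R-point $t$ with
the largest value $V_t\ge\gamma W$, and a left witness $s$ of $t$. It is outer.
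Since $V_s<H$, condition (a$_Z$) forces $t-s>W$, and so
\[
 V_s<H-\gamma W/2\le-H-\gamma W/4 .
\]
Let $s'$ be the least right witness of $s$. It is outer too. Since $V_{s'}>-H$,
condition (a$_Z$) forces $s'-s>W$. As $s'-W$ is not a right witness of $s$,
\[
 L(s'-W,s')<V_{s'}-V_{s'-W}\le\gamma W/4 .
\]
Hence $s'$ is an R-point, and $V_{s'}\le V_t$. For $r=\min(s',t)$ we obtain
\[
 L(s,r)<V_{s'}+H\le V_r+H,\qquad R(s,r)\le R(s,t)<H-V_s .
\]
Since $r-s>W$, adding these gives
$\gamma(r-s)<V_r-V_s+2H\le\gamma(r-s)/2$, which is impossible.

Now define signs. Let $u(t)\le Z$. If $t+W\le k$ and $L(t,t+W)\ge\gamma W/2$,
put $\sigma_t=-1$; the reflected claim gives $V_t>-\gamma W$. Otherwise put
$\sigma_t=1$. Then $t+W$ is an R-point or $k-t<W$, and in both cases (a$_Z$)
gives $V_t\le5\gamma W/4$. On $\{u>Z\}$ let $\sigma_t$ be opposite to the
constant sign of $V$. Thus
\begin{equation}\label{eq:sign}
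 \sigma_tV_t\le W\qquad(0\le t\le k),
\end{equation}
where $\sigma$ is one of at most two sequences determined by $Z$ and the
labels.

\subsection{Random walk estimates}

Under an auxiliary law $P_0$, let each object be a seed independently with
probability $1/m$. Then $V$ is a random walk with centered steps
$1-\mathrm{Bin}(m,1/m)$ of variance $1-1/m$, and the true law is
$P=P_0(\,\cdot\mid V_k=0)$. Stirling's formula gives, for $j\ge1$,
\begin{equation}\label{eq:local}
 \max_aP_0(V_j=a)\le\frac\kappa{\sqrt j},\qquad
 P_0(V_k=0)\ge\frac1{\kappa\sqrt k}.
\end{equation}
For arbitrary fixed signs $\sigma_i$, $h\ge1$ and $|a|\le h$ we also have
\begin{equation}\label{eq:ballot}
 P_0\bigl(\sigma_i(a+V_i)\le h\text{ for }0\le i\le j\bigr)
 \le\frac{\kappa h}{\sqrt j}.
\end{equation}

For $a=0$ and a constant sign this is the usual ballot estimate, whose proof we
recall. Let $S=\pm V$ and let $T$ be the first time $S$ exceeds $h$. Optional
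stopping gives $E_0[(h-S_j)^+1_{T>j}]\le h+m$. Both factors are non-increasing
functions of the independent steps of $S$, so by Harris' inequality \cite{Ha}
the left side is at least
\[
 P_0(T>j)\,E_0(h-S_j)^+\ge\tfrac12P_0(T>j)\,E_0|S_j| .
\]
By H\"older's inequality,
$E_0|S_j|\ge(E_0S_j^2)^{3/2}(E_0S_j^4)^{-1/2}\ge\sqrt j/\kappa$.

In general, let $i_0$ be the least index such that the signs are constant on
$[i_0,j]$. Either $i_0=0$ or the sign changes there, so the event in
\eqref{eq:ballot} implies $|a+V_{i_0}|\le h+m$. If $i_0\ge j/2$, apply
\eqref{eq:local} at time $i_0$. Otherwise apply the constant-sign estimate,
with $2h+m$ in place of $h$, to the steps after $i_0$.

Put $\nu=\lfloor k/8\rfloor$. For a fixed $\sigma$ and any event $F$ determined
by the first $k-2\nu$ steps,
\begin{equation}\label{eq:bridge}
 P\bigl(F\text{ and \eqref{eq:sign}}\bigr)\le\frac{\kappa W}{\sqrt k}\,P_0(F).
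\end{equation}
Indeed, if $V_k=0$, then $-V_{k-i}$ is the sum of the last $i$ steps. So
\eqref{eq:sign} imposes on the last $\nu$ steps a condition of probability at
most $\kappa W/\sqrt k$, by \eqref{eq:ballot}. Given these and the first
$k-2\nu$ steps, the remaining $\nu$ steps must have a prescribed sum, which has
probability at most $\kappa/\sqrt k$. Division by $P_0(V_k=0)$ gives
\eqref{eq:bridge}.

Let $\pi_Z$ be the probability that the seeding is admissible and has scale
$Z$. It suffices to show that
\begin{equation}\label{eq:goal}
 \pi_Z\le\kappa Z^{-1/8}/k ,
\end{equation}
since the sum over powers of two is then at most $\kappa/k$. We bound the
contributions of three cases, which are exhaustive by the minimality of the
scale. Fixing $\sigma$ and using reflection cost a factor of at most $4$.

\subsection{Case $Z=Z_0$}

Let $F$ say that \eqref{eq:sign} holds on $[0,\nu]$. By \eqref{eq:ballot} and
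\eqref{eq:bridge}, $\pi_Z\le\kappa W^2/k$. This gives \eqref{eq:goal}, since
$Z_0\le\kappa$.

\subsection{Case $Z>Z_0$ and (b$_{Z/2}$) fails}

After reflection there is a first time $\tau\in(Z/2,k/2]$ with $|V_\tau|<H$.
Let $F$ say that $\tau$ exists and that \eqref{eq:sign} holds on $[0,Z/2]$ and
on $[\tau,\tau+\nu]$. By \eqref{eq:ballot} and the Markov property at $\tau$,
$P_0(F)\le\kappa W^2/\sqrt{Zk}$. By \eqref{eq:bridge} the contribution is at
most $\kappa W^3/(k\sqrt Z)\le\kappa Z^{-1/8}/k$.

\subsection{Case $Z>Z_0$ and (a$_{Z/2}$) fails}

Put $W'=W_{Z/2}$. There are $s,t$ with $u(s)\le Z$ and
$|V_t-V_s|>\frac\gamma4\max(W',|t-s|)$. Since (a$_Z$) holds, $|t-s|<W\le Z$. So
after reflection $s,t\le2Z$. Let $F_0$ be the event that such a pair exists.
Hoeffding's inequality and $e^{-x}\le32!\,x^{-32}$ give
\[
 P_0(F_0)\le\kappa Z^2\exp\Bigl(-\frac{\gamma^2W'}{8m^2}\Bigr)\le\kappa Z^{-2}.
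\]
If $4Z>k$, the contribution is at most
$\kappa\sqrt k\,Z^{-2}\le\kappa Z^{-1/2}/k$ by \eqref{eq:local}. Otherwise let
$F$ say that $F_0$ occurs and \eqref{eq:sign} holds on $[2Z,2Z+\nu]$. As
$|V_{2Z}|\le2mZ$, estimate \eqref{eq:ballot} with $h=2mZ$ gives
$P_0(F)\le\kappa/(Z\sqrt k)$. By \eqref{eq:bridge} the contribution is at most
$\kappa W/(Zk)$. This proves \eqref{eq:goal}. \qed

\section{Proof of Lemma \ref{le:lower}}\label{sec:lower}

Given an ordering $C_1,\dots,C_k$ of the clusters, say that a seeding
\emph{parks} if $C_1\cup\dots\cup C_j$ contains at least $j$ seeds for every
$j$. Every seeding parks for at least one of the $k$ cyclic shifts of a fixed
ordering: start just after an index at which $V$ is largest. So for one of the
shifts a random seeding parks with probability at least $1/k$. Number the
clusters accordingly. We give a placement under which every parking seeding
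leads to $\Gamma$.

Put the $l$-th object of $C_i$ at $K^i+2^l$, where $K$ is large in terms of
$n$. A center has \emph{level} $i$ if it lies in $[K^i/n,\,K^i+2^n]$. The mean
of a set whose last object is in $C_i$ has level $i$. For large $K$ these
intervals are disjoint, and for centers $c<c'$ of levels $a\le a'$, comparison
with their midpoint shows:
\begin{itemize}
\item[(i)] if $a<i$ and $a'\le i$, all objects of $C_i$ prefer $c'$;
\item[(ii)] if $a\le i<a'$, all objects of $C_i$ prefer $c$.
\end{itemize}

We show by induction that each $c_j$ has level at most $j$ and a non-empty
cell. This is true of parking seeds. Assume it for the current centers. By (i),
objects of $C_i$ with $i>j$ prefer $c_{j+1}$ to $c_j$. So cell $j$ lies in
$C_1\cup\dots\cup C_j$, and its mean $c_j'$ has level at most $j$.

Let $z\in C_i$ be the last object of cell $j$. We check that it stays in that
cell. As $z\ge c_j'$, it can only be lost to a later center, so let $j<k$. If
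$z$ is the last object of $C_i$, then $c_{j+1}'$ has level above $i$, and (ii)
applies. Otherwise $C_i$ is split between several cells. Their centers have
level at most $i$, by (ii) applied with $c=c_1$. Hence $c_j$ has level exactly
$i$ by (i), and its cell contains no object of an earlier cluster by (ii).
Writing $z=K^i+2^l$, we get $z-c_j'<2^l\le c_{j+1}'-z$. This completes the
induction.

In the final partition $C_k$ lies in cell $k$. So $c_k$ has level $k$, and by
(ii) its cell contains nothing else. The same argument then applies to
$C_{k-1},\dots,C_1$ in turn. \qed

\section{Proof of Lemma \ref{le:three}}\label{sec:three}

For $k=1$ there is nothing to prove. Otherwise put $\varepsilon=1/(10n)$, and
place two clusters $A$ and $C$ within $\varepsilon$ of $-1$ and $1$, with means
exactly $-1$ and $1$. All other objects will lie to the right of $-1/4$. A set
not contained in $A$ then has mean at least
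$-1-\varepsilon+3/(4n)>-1+3\varepsilon$. Consequently:
\begin{itemize}
\item[($*$)] every object of $A$ prefers the mean of a subset of $A$ to the
mean of a set not contained in $A$.
\end{itemize}
The same holds for $C$ when all other objects lie to the left of $1/4$. The
first and last cells are never empty, since they contain the extreme objects.

\subsection{Case $k=2$}

One of the two final cells is contained in $A$ or in $C$. By ($*$) the other
cell does not meet that cluster. So the output is $\{A,C\}$.

\subsection{Case $k=3$, with a one-element cluster}

Put that element at $10n$. It always belongs to the third cell, whose mean is
therefore at least $8$. From the second assignment on it is alone there, and
the other two centers work on $A\cup C$ as in the previous case.

\subsection{Case $k=3$, with no one-element cluster}

Choose $A$ and $C$ so that the remaining cluster $B$ is a smallest one, of size
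$q\ge2$. Place its objects $b_1<\dots<b_q$ from $-\beta$ to $\beta$ with equal
spacing $d=2\beta/(q-1)$. Every non-empty proper final segment $A'$ of $A$ has
$\mu(A')>-1$, and $\mu(B\cup C)\ge1/2$. So we can take $\beta<1/4$ so close to
$1/4$ that
\begin{equation}\label{eq:first}
 \mu(A')+\mu(B\cup C)>2b_1
\end{equation}
for all such $A'$, and that the mirror inequalities hold too. With
$B_i=\{b_1,\dots,b_i\}$ we also have
\begin{equation}\label{eq:next}
 \mu(B_i)+\mu\bigl((B\setminus B_i)\cup C\bigr)>2b_{i+1}\qquad(1\le i<q),
\end{equation}
and likewise its mirror image. Indeed, for $j=q-i$ we have $\mu(B_i)=-jd/2$ and
$\mu(B\setminus B_i)=id/2$, so \eqref{eq:next} reads
\[
 \frac{|C|}{|C|+j}\Bigl(1-\frac{id}2\Bigr)>(q+2-2j)\frac d2 .
\]
The left side exceeds $\frac{3q}{4(q+j)}$. The right side is below this number,
because $\frac d2<\frac1{4(q-1)}$ and $(q+j)(q+2-2j)\le q(q+1)\le3q(q-1)$.

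Let $Q_1,Q_2,Q_3$ be non-empty cells with means $c_1,c_2,c_3$. We check that
the next middle cell is non-empty. If $Q_2\subset A$, it receives the last
object of $A$ by ($*$), and $Q_2\subset C$ is symmetric. If $Q_2\subset B$,
some object of $Q_2$ is within $d/2$ of $c_2$ and at least $d$ from $c_1$ and
$c_3$. In the remaining case we may assume, by symmetry, that $Q_2$ meets $A$,
contains $b_1$ and has $c_2\le0$. Then $b_1$ prefers $c_2$ to $c_1<-1$. It also
prefers $c_2$ to $c_3$, by \eqref{eq:first} with $A'=Q_2\cap A$.

Now let the partition be final, and suppose that the first object $z$ of $Q_3$
is not in $C$. Then $z\in A$ contradicts ($*$), and $z=b_1$ contradicts
\eqref{eq:first}. If $z=b_{i+1}$ with $i\ge1$, then $Q_2$ does not meet $A$ by
($*$). So $c_2\ge\mu(B_i)$, which contradicts \eqref{eq:next}. Hence
$Q_3\subset C$, and symmetrically $Q_1\subset A$. By ($*$), $Q_2=B$. \qed

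\section{Proof of Lemma \ref{le:large}}\label{sec:large}

List the objects cluster by cluster and put the $i$-th one at
\[
 x_i=i+\tfrac34\Bigl\lfloor\frac{i-1}m\Bigr\rfloor .
\]
All gaps are $1$ or $7/4$. Each cell has an object within $7/8$ of its mean,
and this object is at distance at least $1$ from the other means. So no cell
ever becomes empty.

In the final partition let cell $j$ end with object number $jm+t_j$, where
$t_0=t_k=0$. For $0<j<k$ put $\Delta_j=t_{j-1}-2t_j+t_{j+1}$. The last object
of cell $j$ stays in it, so
\begin{equation}\label{eq:fix}
 0\le c_j+c_{j+1}-2x_{jm+t_j} .
\end{equation}
With $x_i$ replaced by $i$, the right side would equal $1+\Delta_j/2$. Now
$x_i$ differs from a linear function of slope $1+\frac3{4m}$ by a term in
$(-\frac34,0]$. Hence $0<(1+\frac3{4m})(1+\Delta_j/2)+\frac32$, and the integer
$\Delta_j$ is at least $-4$. The sequence $t_j-2j(k-j)$ is therefore convex,
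and it vanishes at both ends. So $t_j\le k^2/2\le m/10$. The placement is
symmetric, so also $t_j\ge-m/10$.

Thus cell $j$ has at least $4m/5$ objects. At most $m/10$ of them lie beyond
$C_j$, all in $C_{j+1}$. The average of $\lfloor(i-1)/m\rfloor$ over this cell
is then at most $j-1+\frac18$. If $t_j>0$, its last object is in $C_{j+1}$, and
\eqref{eq:fix} gives
\[
 0\le1+\frac{\Delta_j}2+\frac34\Bigl(j-1+\frac18+j+\frac18-2j\Bigr)
 =\frac7{16}+\frac{\Delta_j}2 .
\]
So $\Delta_j\ge0$ whenever $t_j>0$. But if the maximum of the $t_j$ were
positive, the first index attaining it would have $\Delta_j<0$. Hence all
$t_j\le0$, and by symmetry all $t_j=0$. The output is $\Gamma$. \qed

\end{document}
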